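\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}

\title{Nonnegative Additive Information Atoms: Doubly Exponential Ambiguity, Sharp Bounds for Linear Systems, and Relations Among Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial Information Decomposition (PID) assigns an information atom to every antichain of sets of $n$ sources. Lyu, Clark, and Raviv argued that no rule recovers the mutual information from these atoms, using two systems whose mutual informations are in ratio $3/2$. We show that the ambiguity is doubly exponential in $n$.
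First, suppose that redundancy obeys the Williams--Beer axioms, that redundancy and atoms are additive, and that the atoms are nonnegative and obey two boundary cases of the usual summation rule. Then there are two systems with identical atoms whose mutual informations differ by a factor of at least $(1-o(1))\rho_n$. Here $\rho_n=\frac23\sqrt{2/\pi}\,D_n/m^{3/2}$ for even $n$ and half of that for odd $n$, where $D_n$ is the Dedekind number and $m=\binom{n}{\lfloor n/2\rfloor}$.
Second, we construct a decomposition with these properties whose factor is at most $(1+o(1))\rho_n$ on products of linear systems and additively shared secrets, a class that contains our examples. On arbitrary finite systems its factor is at most $(2^n)!$.
Finally, for this decomposition, supplying the joint distribution of every set of $2^{o(m)}$ atoms still leaves a factor of $2^{(1-o(1))m}$.
\end{abstract}

\maketitle

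\section{Introduction}

The mutual information $I(S_1,\dots,S_n;T)$ says how much a group of sources reveals about a target, but not which sources hold which part. Williams and Beer~\cite{WB} proposed Partial Information Decomposition (PID) to answer that question. A PID has one atom for each antichain of sets of sources, and the atom is meant to measure the information that exactly those sets and their supersets can recover. The atoms are expected to add up to the mutual information.

With three or more sources, this expectation conflicts with other natural requirements. Building on~\cite{BROJ13}, Rauh et al.~\cite{RBOJ} showed that nonnegative atoms cannot both add up correctly and assign zero redundancy to two independent bits that are copied to the target. Rauh~\cite{Rauh} recast the obstruction in terms of secret sharing, and further incompatibilities appear in~\cite{Matthias,Gutknecht}; see~\cite{Liardi} for a survey. One response is to give up the summation rule~\cite{Kolchinsky}, or to replace it by a better one.

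Lyu, Clark, and Raviv~\cite[Theorem~2]{LCR} stated that no replacement can work: the mutual information is not a function of the atoms. Their witnesses are two three-source systems carrying $3$ and $2$ bits. In later work~\cite[Theorem~1]{LCR26} they proved this conclusion for every $n\ge3$ in a model where the atoms are explicit components of the target. The ratio there is again $3/2$, and we know of no larger one in the literature. These results leave open whether the atoms determine the mutual information approximately. They also leave open whether the remedy suggested in~\cite{LCR26}, recording relations among the atoms, would succeed.

We prove three results. Throughout, $m=\binom{n}{\lfloor n/2\rfloor}$, $D_n$ is the number of antichains of subsets of $[n]$, and
\begin{equation}\label{eq:rho}
\rho_n=\frac23\sqrt{\frac2\pi}\;\frac{D_n}{\kappa_n\,m^{3/2}},\qquad
\kappa_n=\begin{cases}1,&n\text{ even},\\2,&n\text{ odd}.\end{cases}
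\end{equation}
Since $D_n=2^{(1+o(1))m}$~\cite{Kleitman}, the number $\rho_n$ is doubly exponential in $n$.
\textit{(i)} For every nonnegative decomposition satisfying the Williams--Beer axioms, additivity, and a weak form of the summation rule, some two systems have the same atoms and mutual informations in ratio at least $(1-o(1))\rho_n$. For seven sources the ratio already exceeds $2.5\times10^8$.
\textit{(ii)} The bound is asymptotically exact, including its constant, on products of linear systems and additively shared secrets. On that class the ratio $3/2$ is optimal for three sources.
\textit{(iii)} For the decomposition that attains the bound, relations among up to $2^{o(m)}$ atoms do not change the leading exponent of the ambiguity.

Section~\ref{sec:framework} states the axioms and compares them with those of~\cite{LCR}. Section~\ref{sec:lower} gives the impossibility theorem, Section~\ref{sec:upper} the matching decomposition, and Section~\ref{sec:relations} the results on additional data. Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in the appendices.

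\section{The Decomposition Framework}\label{sec:framework}

A \emph{system} consists of finite random variables $\bS=(S_1,\dots,S_n)$ and $T$. All our functionals depend only on the joint distribution and are unchanged when the values of a variable are relabeled. Logarithms are in base $2$. The \emph{product} of two systems is formed by taking independent copies and pairing corresponding variables. A \emph{coalition} is a nonempty set $A\subseteq[n]$, and $S_A=(S_i)_{i\in A}$.

\begin{definition}[Redundancy Lattice]
For a nonempty antichain $\alpha$ of coalitions, its \emph{up-set} $F_\alpha$ is the family of coalitions containing a member of $\alpha$. We write $\beta\preceq\alpha$ if $F_\beta\supseteq F_\alpha$.
\end{definition}

A \emph{decomposition} consists of a redundancy function $\Red(X_1,\dots,X_k\to T)$, defined for all finite lists of variables, and a real atom $\Pi(\alpha)$ for each $n$-source system and each $\alpha$. We abbreviate $\Red(\alpha)=\Red((S_A)_{A\in\alpha}\to T)$.

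\begin{axiom}[Williams--Beer]\label{ax:WB}
$\Red$ is symmetric in $X_1,\dots,X_k$, and $\Red(X\to T)=I(X;T)$. Appending a variable to the list does not increase $\Red$, and leaves it unchanged if the new variable determines one already present.
\end{axiom}

\begin{axiom}[Additivity]\label{ax:add}
$\Red$ and each atom $\Pi(\alpha)$ are additive under products.
\end{axiom}

The classical summation rule is $\Red(\alpha)=\sum_{\beta\preceq\alpha}\Pi(\beta)$. We do not assume it, or any relation between the atoms of a system and those of its subsystems. We keep only two of its consequences for nonnegative atoms, covering the cases in which all, or none, of the information at $\alpha$ is new.

\begin{axiom}[Boundary Rule]\label{ax:bd}
(a) If $\Red(\beta)=0$ for all $\beta\prec\alpha$, then $\Pi(\alpha)=\Red(\alpha)$.
(b) If $\Red(\beta)=\Red(\alpha)$ for some $\beta\prec\alpha$, then $\Pi(\alpha)=0$.
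\end{axiom}

\begin{definition}[Admissible Decomposition]
A decomposition is \emph{admissible} if it satisfies Axioms~\ref{ax:WB}--\ref{ax:bd}. It has \emph{negativity at most $\nu$} if $\sum_\alpha\max\{0,-\Pi(\alpha)\}\le\nu I(\bS;T)$ for every system. The case $\nu=0$ is that of nonnegative atoms.
\end{definition}

We will use a standard consequence of Axiom~\ref{ax:WB}.

\begin{lemma}\label{lem:compare}
If each of $Y_1,\dots,Y_l$ determines one of $X_1,\dots,X_k$, then $\Red(X_1,\dots,X_k\to T)\le\Red(Y_1,\dots,Y_l\to T)$. In particular, if $Q$ is a function of each $X_i$, then
\[
0\le I(Q;T)\le\Red(X_1,\dots,X_k\to T)\le\min_i I(X_i;T).
\]
\end{lemma}
\begin{proof}
Appending the $Y_j$ to the list of the $X_i$ changes nothing. Deleting the $X_i$ afterwards cannot decrease the value.
\end{proof}

\begin{remark}\label{rem:axioms}
Axioms~\ref{ax:WB} and~\ref{ax:add} imply the independent identity property~\cite{Ince} assumed in~\cite{LCR}, since the copy of two independent sources is a product of two systems, each with one constant source. Our hypotheses differ from those listed in~\cite[Theorem~2]{LCR}, and some addition to that list is necessary. M\"obius inversion of the redundancy of Griffith et al.~\cite{Griffith} gives real-valued atoms that meet every listed hypothesis and add up to $I(\bS;T)$. On the XOR system of~\cite{LCR}, these atoms take the value $-1$ at $\{12\}\{13\}\{23\}$, a node that the proof there does not evaluate. That proof also uses additivity and the vanishing of atoms that bring nothing new. We make such assumptions explicit, and we include the equality case of monotonicity from~\cite{WB}.
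\end{remark}

\section{Limits of Reconstruction from Atoms}\label{sec:lower}

\subsection{The Doubly Exponential Gap}

Let $\cL_k$ be the set of coalitions of size $k$. A \emph{band} is a union $\cP=\cL_{k_1}\cup\dots\cup\cL_{k_2}$ with $1\le k_1\le k_2\le n-1$. An up-set is \emph{confined to} $\cP$ if it contains every coalition above the band and none below it. For $0\le r<|\cP|$, let $N(\cP,r)$ count the confined up-sets with exactly $r$ members in $\cP$. Put
\begin{equation}
\rho_n^-=\max_{\cP,r}\frac{N(\cP,r)}{r+1},\qquad
b_t=\max_{0\le j<t}\frac1{j+1}\binom tj=\frac1{t+1}\binom{t+1}{\lfloor(t+1)/2\rfloor}.
\end{equation}

\begin{theorem}[Impossibility of approximate reconstruction]\label{thm:lower}
Let $n\ge3$. For every admissible decomposition with negativity at most $\nu$, there are two $n$-source systems $(\hat\bS,\hat T)$ and $(\bar\bS,\bar T)$ with the same atom at every antichain and
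\[
I(\hat\bS;\hat T)\ \ge\ \frac{\rho_n^-}{1+\nu}\,I(\bar\bS;\bar T)\ >\ 0 .
\]
Moreover, $\rho_n^-\ge b_m$ for every $n$, and $\rho_n^-\ge(1-o(1))\rho_n$.
\end{theorem}

For $n=3,4,5,6$, the value of $b_m$ is $3/2$, $5$, $42$, and $16796$, and for $n=7$ it exceeds $2.5\times10^8$. With nonnegative atoms, every estimate of $I(\bS;T)$ computed from the atoms is therefore off by a factor of at least $\sqrt{\rho_n^-}$ on some system. An admissible decomposition with signed atoms can allow exact reconstruction only if $\nu\ge\rho_n^--1$.

\subsection{The Two Systems}

A system is \emph{linear} if its variables are linear functions of one uniformly random vector over a finite field $\Fq$. Let $\langle X\rangle$ be the space of linear forms whose values $X$ determines, and put $V_A=\langle S_A\rangle\cap\langle T\rangle$. Then $I(S_A;T)=\dim V_A\cdot\log q$, and the family is \emph{monotone}: $V_A\subseteq V_B$ whenever $A\subseteq B$. Conversely, additive secret sharing~\cite{ISN,BL} realizes every monotone family.

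\begin{lemma}\label{lem:realize}
Every monotone family $(V_A)$ of subspaces of a finite-dimensional space $V=V_{[n]}$ over $\Fq$ comes from a linear system whose target is a uniformly random linear functional on $V$.
\end{lemma}
\begin{proof}
Given $T$, and independently for each coalition $B$, choose functionals $(R_{B,a})_{a\in B}$ on $V$ uniformly subject to $\sum_{a\in B}R_{B,a}=T$. Let $S_a$ consist of the restrictions $R_{B,a}|_{V_B}$ for $B\ni a$. If $B\not\subseteq A$, the shares of $B$ held by $A$ are uniform whatever the value of $T$. If $B\subseteq A$, they form a random splitting of $T|_{V_B}$, and $V_B\subseteq V_A$. Thus $S_A$ determines $T|_{V_A}$, and its distribution given $T$ depends only on $T|_{V_A}$.
\end{proof}

\paragraph*{System 1 (independent secrets).}
An \emph{additively shared secret} for $\alpha$ has as its target a random element, with any distribution, of a finite abelian group. Independently for each $A\in\alpha$, the target is split uniformly into summands, one for each member of $A$. Given a vector $h=(h_\alpha)\ge0$, let $\Sigma(h)$ be the product over $\alpha$ of such secrets with entropies $h_\alpha$. The use of this system to prescribe atoms is due to Rauh~\cite[Proposition~1]{Rauh}.

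\paragraph*{System 2 (polynomial secrets).}
Fix a band $\cP$, an integer $0\le r<|\cP|$, and distinct points $\xi_A\in\Fq$ for $A\in\cP$. As in a Reed--Solomon code~\cite{RS}, let $V$ be the space of polynomials of degree at most $r$. Set $V_A=V$ above the band, $V_A=0$ below it, and
\[
V_A=\{f\in V:\ f(\xi_B)=0\text{ for all }B\in\cP\text{ with }B\supseteq A\}\qquad(A\in\cP).
\]
This family is monotone. System~2 is the system built from it in the proof of Lemma~\ref{lem:realize}.

The next two lemmas are proved in Appendices~\ref{app:systems} and~\ref{app:count}, respectively.

\begin{lemma}\label{lem:systems}
For every admissible decomposition, (i) $\Sigma(h)$ has atoms $h$ and mutual information $\sum_\alpha h_\alpha$; and (ii) System~2 has mutual information $(r+1)\log q$, and at least $N(\cP,r)$ of its atoms are at least $\log q$.
\end{lemma}

\begin{lemma}\label{lem:count}
There are a band $\cP$ of three layers and an integer $r=(3/2+o(1))m$ such that
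\[
N(\cP,r)\ge(1-o(1))\sqrt{\frac{2}{\pi m}}\,\frac{D_n}{\kappa_n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\cP$ and $r$ attaining $\rho_n^-$. Write the atom vector of System~2 as $h^+-h^-$, its positive part minus its negative part. Let $(\hat\bS,\hat T)=\Sigma(h^+)$, and let $(\bar\bS,\bar T)$ be the product of System~2 and $\Sigma(h^-)$. By Lemma~\ref{lem:systems} and additivity, both have atoms $h^+$. The first has mutual information at least $N(\cP,r)\log q$. The second has positive mutual information at most $(1+\nu)(r+1)\log q$. This proves the first claim. A single middle layer has $N(\cP,r)=\binom mr$, so $\rho_n^-\ge b_m$. The asymptotic bound follows from Lemma~\ref{lem:count}.
\end{proof}

The proof does not need to compute every atom of System~2. Whatever values the other atoms take, System~1 reproduces them.

\section{A Decomposition That Attains the Bound}\label{sec:upper}

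We now show that nonnegative admissible decompositions exist, and that the factor in Theorem~\ref{thm:lower} is the right one for the systems it uses. The construction combines two known quantities. The first is the redundancy of Griffith et al.~\cite{Griffith}, based on the G\'acs--K\"orner common part $X_1\wedge\dots\wedge X_k$, the finest variable that is a function of each $X_i$~\cite{GK}. The second is the union information~\cite{GKoch,BROJA}
\[
I_\cup(X_1,\dots,X_k;T)=\min I(\tilde X_1,\dots,\tilde X_k;T).
\]
The minimum is over couplings in which each $(\tilde X_i,T)$ is distributed as $(X_i,T)$, and the value is $0$ for the empty list.

\begin{definition}[Common-Part Decomposition]\label{def:meet}
Let $\Red^\wedge(X_1,\dots,X_k\to T)=I(X_1\wedge\dots\wedge X_k;T)$. With $Q_\alpha=\bigwedge_{A\in\alpha}S_A$, put
\[
\Pi^\wedge(\alpha)=I(Q_\alpha;T)-I_\cup\big((Q_\beta)_{\beta\prec\alpha};T\big).
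\]
\end{definition}

\begin{theorem}[Matching upper bound]\label{thm:upper}
The common-part decomposition is admissible and nonnegative. There are constants $\rho_n^+$, with $\rho_3^+=3/2$ and $\rho_n^+=(1+o(1))\rho_n$, for which the following hold.
\begin{itemize}
\item[(i)] On every product of linear systems and additively shared secrets,
\[
I(\bS;T)\le\sum_\alpha\Pi^\wedge(\alpha)\le\rho_n^+\,I(\bS;T).
\]
\item[(ii)] On every system, $\max_\alpha\Pi^\wedge(\alpha)\le I(\bS;T)\le(2^n)!\,\max_\alpha\Pi^\wedge(\alpha)$.
\end{itemize}
\end{theorem}

Both witnesses in Theorem~\ref{thm:lower} belong to the class in (i). On that class, the least ambiguity of a nonnegative admissible decomposition is therefore $(1+o(1))\rho_n$, and exactly $3/2$ when $n=3$.

The proof reduces to an inequality about subspaces. For a monotone family $(V_A)$, a set $\cX$ of coalitions, and an up-set $F$, define
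\[
W(\cX)=V_{[n]}\cap\bigcap_{A\in\cX}V_A,\qquad w(\cX)=\dim W(\cX),\qquad
a(F)=w(F)-\dim\sum_{F'\supsetneq F}W(F'),
\]
where $F'$ ranges over up-sets. The following lemmas are proved in Appendices~\ref{app:meet} and~\ref{app:subspace}.

\begin{lemma}\label{lem:meet}
The common-part decomposition is admissible and nonnegative, and satisfies Theorem~\ref{thm:upper}(ii). On a linear system, $\Pi^\wedge(\alpha)=a(F_\alpha)\log q$.
\end{lemma}

\begin{lemma}\label{lem:subspace}
There are constants $\rho_n^+$, with $\rho_3^+=3/2$ and $\rho_n^+=(1+o(1))\rho_n$, such that every monotone family with $d=\dim V_{[n]}$ satisfies $d\le\sum_Fa(F)\le\rho_n^+d$.
\end{lemma}

Together they give Theorem~\ref{thm:upper}(i) for linear systems. It holds for shared secrets by Lemma~\ref{lem:systems}(i), and it passes to products by additivity. This proves Theorem~\ref{thm:upper}.

\section{Reconstruction with Additional Data}\label{sec:relations}

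\subsection{Relations Among Atoms}

It is suggested in~\cite{LCR26} that the atoms be supplemented by a record of the dependencies among them, such as a hypergraph. Rauh~\cite{Rauh} had proposed extra nodes for a similar purpose. The idea has a precise meaning when each atom is an actual component of the target.

\begin{definition}[Resolved System]
A linear system is \emph{resolved} by uniform $\Fq$-valued components $(x_\alpha)_{\alpha\in\mathcal H}$ if three conditions hold: $T$ is a relabeling of $(x_\alpha)_{\alpha\in\mathcal H}$; each $S_A$ determines $x_\alpha$ when $A\in F_\alpha$ and is independent of it otherwise; and $\Pi^\wedge$ equals $\log q$ on $\mathcal H$ and $0$ elsewhere.
\end{definition}

This is close to the model of~\cite[Definition~6]{LCR26}. That model, however, requires each component to be one of the independent coordinates of some source. Its atoms then sum to at most $nI(\bS;T)$, so it cannot exhibit a ratio above $n$.

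\begin{theorem}[Relations of limited size]\label{thm:relations}
For every $0<\varepsilon<1$ there is a $c>0$ such that the following holds for all large $n$. There are two resolved systems, with the same field and the same $\mathcal H$, in each of which any set of at most $2^{cm}$ components is independent, and whose mutual informations differ by a factor of at least $2^{(1-\varepsilon)m}$.
\end{theorem}

The two systems agree on all atoms and on the joint distribution of any $2^{cm}$ components. The scale $2^{\Theta(m)}$ is the correct one. If the joint entropies of all sets of at most $r$ components are known, then splitting $\mathcal H$ into groups of at most $r$ determines $I(\bS;T)=H(T)$ within a factor $\lceil D_n/r\rceil$.

\subsection{Atoms of Subsystems}

Like~\cite[Theorem~2]{LCR}, Theorem~\ref{thm:lower} concerns functions of the atoms of the full system. Decomposing every subsystem $((S_i)_{i\in B},T)$ as well does help, but an exponential ambiguity remains.

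\begin{proposition}\label{prop:sub}
For $n\ge3$, there are two linear systems whose common-part atoms agree in every subsystem and whose mutual informations are in ratio $b_n=\Theta(2^n/n^{3/2})$. No such pair of linear systems has a ratio above $m=\Theta(2^n/n^{1/2})$.
\end{proposition}

Both results of this section are proved in Appendix~\ref{app:relations}.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Results}

For nonnegative admissible decompositions, the failure of reconstruction identified in~\cite{LCR,LCR26} grows from a factor of $3/2$ to one of order at least $D_n/m^{3/2}$. This is within a factor $2^{O(n)}$ of the total number of atoms. On products of linear systems and shared secrets we have found its exact asymptotic value.

\subsection{The Source of the Ambiguity}

In System~2, any $r+1$ coalitions of the band miss $r+1$ independent coordinates of the target, one each, so additivity forces their redundancy to vanish. The coordinates depend on which coalitions are chosen. A target of only $r+1$ symbols can therefore produce a new atom at every confined up-set of a given size. The atoms record who can recover each of these symbols, and they do not record that the symbols span a small space.

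\subsection{Limitations and Open Problems}

The constant in~\eqref{eq:rho} is proved optimal only on the class in Theorem~\ref{thm:upper}(i). Over all finite systems, our results place the logarithm of the least possible factor between $(1-o(1))m$ and $n2^n$, and we do not know whether nonlinear systems force more ambiguity than linear ones. Theorem~\ref{thm:lower} needs additivity and says nothing about nonadditive measures such as the original one in~\cite{WB}. Section~\ref{sec:relations} concerns the common-part decomposition only, and Proposition~\ref{prop:sub} leaves a gap of order $n$.

\appendix

\section{Proof of Lemma~\ref{lem:systems}}\label{app:systems}

\begin{proof}
(i) By additivity it suffices to treat one secret, shared according to $\alpha$. A coalition in $F_\alpha$ determines $T$, and any other coalition is independent of $T$. By Lemma~\ref{lem:compare}, $\Red(\beta)=H(T)$ for $\beta\succeq\alpha$, and $\Red(\beta)=0$ otherwise. Axiom~\ref{ax:bd}(a) gives $\Pi(\alpha)=H(T)$, and $\Pi(\beta)=0$ for $\beta\not\succeq\alpha$. Axiom~\ref{ax:bd}(b) gives $\Pi(\beta)=0$ for $\beta\succ\alpha$.

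(ii) Since $V_{[n]}=V$, the mutual information is $(r+1)\log q$. Let $F_\alpha$ be confined to $\cP$ with $r$ members in $\cP$. The polynomial $f(x)=\prod_{B\in F_\alpha\cap\cP}(x-\xi_B)$ lies in $V_A$ for every $A\in F_\alpha$. Each such $S_A$ thus determines the uniform symbol $T(f)$, and $\Red(\alpha)\ge\log q$ by Lemma~\ref{lem:compare}. By Axiom~\ref{ax:bd}(a), it remains to show that $\Red(\beta)=0$ for every $\beta\prec\alpha$.

If $F_\beta$ contains a coalition $A$ below the band, then $\Red(\beta)\le I(S_A;T)=0$. Otherwise it contains distinct $A_0,\dots,A_r\in\cP$. Let $f_0,\dots,f_r$ be the Lagrange basis of $V$, with $f_j(\xi_{A_i})=\delta_{ij}$. Then
\begin{equation}\label{eq:lagrange}
V_{A_i}\subseteq\operatorname{span}\{f_j:j\ne i\}.
\end{equation}
In the notation of Lemma~\ref{lem:realize}, put $T_j=T(f_j)$ and $\Omega_j=(R_{B,a}(f_j))_{B,a}$. The pairs $(\Omega_j,T_j)$ are independent, and $(T_0,\dots,T_r)$ is a relabeling of $T$. Define
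\[
X_{ij}=\Omega_j\quad(j\ne i),\qquad X_{ii}=\big(R_{B,a}(f_i):B\not\subseteq A_i,\ a\in B\cap A_i\big).
\]
The variable $X_{ii}$ omits at least one share of every $B$, so it is independent of $T_i$.

The variable $X_i=(X_{i0},\dots,X_{ir})$ determines $S_{A_i}$. Indeed, for $B\not\subseteq A_i$ it contains every coordinate of the shares held by $A_i$. For $B\subseteq A_i$ we have $V_B\subseteq V_{A_i}$, so by~\eqref{eq:lagrange} only the coordinates $j\ne i$ are needed.

Finally, $(X_0,\dots,X_r,T)$ is the product over $j$ of the systems $(X_{0j},\dots,X_{rj},T_j)$. Lemma~\ref{lem:compare} and additivity give
\[
0\le\Red(\beta)\le\Red(X_0,\dots,X_r\to T)=\sum_j\Red(X_{0j},\dots,X_{rj}\to T_j)\le\sum_jI(X_{jj};T_j)=0.\qedhere
\]
\end{proof}

\section{Typical Up-Sets and the Proof of Lemma~\ref{lem:count}}\label{app:count}

Call $k$ \emph{central} if $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$; there are $\kappa_n$ such values. An up-set $F$ confined to $\cP_k=\cL_{k-1}\cup\cL_k\cup\cL_{k+1}$ has \emph{upper defects} $Y=\cL_{k+1}\setminus F$ and \emph{lower defects} $Z=\cL_{k-1}\cap F$. We use two known counting results.

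\begin{fact}[{Korshunov and Shmulevich~\cite{KS}; see~\cite[Theorems~1--3]{Shm}}]\label{fact:KS}
For central $k$, let $y_k=\lfloor\binom n{k+1}2^{-(k+1)}\rfloor$ and $z_k=\lfloor\binom n{k-1}2^{-(n-k+1)}\rfloor$. There are an integer $\mu_k=(1/2+o(1))m$ and a family of up-sets confined to $\cP_k$ with the following property. Whenever $|i|,|j|\le n2^{n/4}$ and $|l|\le n2^{n/2}$, the number of its members with $|Y|=y_k+i$, $|Z|=z_k+j$, and $|F\cap\cL_k|=\mu_k+l$ is
\[
(1+o(1))\,\frac{D_n}{\kappa_n}\,\frac1{2\pi\sqrt{y_kz_k}}\sqrt{\frac2{\pi m}}\,
\exp\Big(-\frac{i^2}{2y_k}-\frac{j^2}{2z_k}-\frac{2l^2}m\Big).
\]
\end{fact}

\begin{fact}[{Jenssen, Malekshahian, and Park~\cite[Theorem~1.7]{JMP}}]\label{fact:JMP}
The band $\cL_{\lfloor n/2\rfloor-1}\cup\dots\cup\cL_{\lceil n/2\rceil+1}$ contains $(1-e^{-\Omega(n^2)})D_n$ antichains.
\end{fact}

The antichains in a band correspond bijectively to the up-sets confined to it, by taking minimal members within the band. Note also that $y_k,z_k=\Theta(2^{n/2}/\sqrt n)$, so the ranges in Fact~\ref{fact:KS} carry all but $o(1)$ of the Gaussian mass.

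\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a central $k$, and sum Fact~\ref{fact:KS} over $i$ and $j$ with $l=i-j$. Since $l=o(\sqrt m)$, the sum is $(1+o(1))\sqrt{2/(\pi m)}\,D_n/\kappa_n$. Every up-set counted has exactly $r=|\cL_{k+1}|-y_k+\mu_k+z_k=(3/2+o(1))m$ members in $\cP_k$.
\end{proof}

For the upper bound we also need the defects to be scattered. Write $\partial K$ for the set of neighbors in $\cL_k$ of a set $K$ of defects. Two defects in the same layer are \emph{linked} if they share a neighbor in $\cL_k$; they never share more than one. Let $\cR_k$ be the set of up-sets confined to $\cP_k$ for which $|Y|,|Z|\le2^{n/2}$ and every linked component of $Y$ or $Z$ has at most $n/4$ members. In such an up-set, each defect has at least $n/4$ \emph{private} neighbors, shared with no other defect.

Structure of this kind is familiar from work on Dedekind's problem. We prove the version we need by Sapozhenko's container method~\cite{Sap}.

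\begin{lemma}\label{lem:regular}
For central $k$, we have $|\cR_k|=(1+o(1))D_n/\kappa_n$, and only $o(D_n)$ members of $\cR_k$ have $Y=\emptyset$. All but $o(D_n)$ up-sets lie in $\cR=\bigcup_k\cR_k$.
\end{lemma}

\begin{proof}
First omit the condition on components. Fact~\ref{fact:KS} supplies $(1-o(1))D_n/\kappa_n$ members with $Y\ne\emptyset$ for each $k$. For odd $n$, an up-set in both families differs from $\{A:|A|>n/2\}$ in $O(2^{n/2})$ coalitions, so there are only $2^{o(m)}$ of them. There are at most $D_n$ up-sets in all, so the three assertions hold for these larger families.

It remains to show that only $o(D_n)$ of their members have a large component. By complementation it suffices to treat $Y$. If $K$ is a component of $Y$, then adding $K$ and any subset of $\partial K$ to $F$ gives an up-set, from which $F$ can be recovered given $K$. Hence at most $2^{-|\partial K|}D_n$ up-sets have $K$ as a component. We must therefore show that $\sum_K2^{-|\partial K|}=o(1)$, where $K\subseteq\cL_{k+1}$ is connected under linking and $n/4<|K|\le2^{n/2}$.

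Fix $g=|\partial K|$, so that $n^2/16\le g\le n2^{n/2}$. Lov\'asz's form of the Kruskal--Katona theorem~\cite[Problem~13.31]{Lovasz} says that if $|K|=\binom x{k+1}$ with $x\ge k+1$, then $g\ge\binom xk=|K|(k+1)/(x-k)$. Since $\binom{4(k+1)/3-1}{k+1}>2^{0.53n}$ for large $n$, we have $x-k\le(k+1)/3$. Thus $|K|\le g/3$.

Go through $K$ in any order, and keep a member if it adds at least $\sqrt n$ neighbors to those of the members already kept. The resulting set $K_1$ has at most $g/\sqrt n$ members. Moreover, $K$ lies in the set $C$ of all members of $\cL_{k+1}$ with fewer than $\sqrt n$ neighbors outside $\partial K_1$. Each member of $K$ is within Hamming distance $2$ of $K_1$, so $K_1$ is connected by steps of length at most $6$. Traversing a spanning tree shows that there are at most $2^nn^{12g/\sqrt n}=2^{o(g)}$ choices of $K_1$, and $K_1$ determines $C$.

Any $u$ vertices of the hypercube span at most $\frac12u\log u$ edges~\cite{Hart}. If $C$ had a subset of size $s=\lceil1.01g\rceil$, then counting its edges to $\partial K_1$ would give
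\[
(k+1-\sqrt n)\,s\le\tfrac12(s+g)\big(n/2+O(\log n)\big),
\]
which is false for large $n$. So $|C|\le1.01g$. The binary entropy of $1/3$ is less than $0.92$, so $C$ has at most $2^{0.93g}$ subsets of size at most $g/3$. The sum in question is therefore at most $\sum_{g\ge n^2/16}2^{-0.07g+o(g)}=o(1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:meet}}\label{app:meet}

\begin{proof}
\emph{Axioms~\ref{ax:WB} and~\ref{ax:bd}, and nonnegativity.}
Axiom~\ref{ax:WB} is immediate from the definition of the common part. For $\beta\prec\alpha$, the variable $Q_\beta$ is a function of $Q_\alpha$. The union information in Definition~\ref{def:meet} thus lies between $\max_{\beta\prec\alpha}I(Q_\beta;T)$ and $I(Q_\alpha;T)$. This gives nonnegativity and Axiom~\ref{ax:bd}(b). If every such $Q_\beta$ is independent of $T$, the fully independent coupling has value $0$, which gives Axiom~\ref{ax:bd}(a).

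\emph{Additivity.}
The common part of $X_1,\dots,X_k$ is the connected component of the outcome, in the graph on the support that joins two outcomes agreeing in some $X_i$. In a product one can move in one factor at a time, and each move projects to a move in each factor. So components of the product are products of components, and $\Red^\wedge$ is additive.

For $I_\cup$, the product of optimal couplings gives subadditivity. Conversely, a coupling for the product restricts to couplings for the factors, and $I(\tilde X,\tilde X';T,T')\ge I(\tilde X;T)+I(\tilde X';T')$ when $T$ and $T'$ are independent. Hence $I_\cup$ is additive, as shown for two sources in~\cite{BROJA}, and so is $\Pi^\wedge$.

\emph{Arbitrary systems.}
Clearly $M=\max_\alpha\Pi^\wedge(\alpha)\le I(\bS;T)$. Couple the $Q_\beta$ for the lower covers $\beta$ of $\alpha$ independently given $T$, and compute each remaining $Q_\beta$ from one of these. This shows that
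\[
\Red^\wedge(\alpha)\le M+\sum_{\beta\text{ covered by }\alpha}\Red^\wedge(\beta).
\]
If $F_\alpha$ omits $j$ coalitions, then $\alpha$ has at most $j$ lower covers, each omitting $j-1$. By induction $\Red^\wedge(\alpha)\le(j+1)!\,M$. At $\alpha=\{[n]\}$ this gives $I(\bS;T)\le(2^n)!\,M$.

\emph{Linear systems.}
The description by components shows that $Q_\alpha$ is linear, with $\langle Q_\alpha\rangle=\bigcap_{A\in\alpha}\langle S_A\rangle$. Thus $I(Q_\alpha;T)=w(F_\alpha)\log q$. Let $U=\sum_{\beta\prec\alpha}W(F_\beta)$. Every coupling of the $Q_\beta$ determines the forms in $U$, so its value is at least $\dim U\cdot\log q$. The distribution of $Q_\beta$ given $T$ depends only on the forms in $W(F_\beta)$, so the conditionally independent coupling attains this value.
\end{proof}

\section{Proof of Lemma~\ref{lem:subspace}}\label{app:subspace}

\begin{proof}
For each $F$, choose a complement of $\sum_{F'\supsetneq F}W(F')$ in $W(F)$. By downward induction on $|F|$, these complements span every $W(F)$, including $V_{[n]}$. Hence $d\le\sum_Fa(F)$. We prove the upper bound in six steps. All error terms are uniform over the family $(V_A)$.

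\textbf{Step 1:} An inequality on cubes.
Put $\Delta_A(\cX)=w(\cX\setminus\{A\})-w(\cX\cup\{A\})$. This is the dimension of the image of $W(\cX\setminus\{A\})$ modulo $V_A$, so it is nonnegative and cannot increase when that space shrinks. Write $F+A$ for $F\cup\{A\}$. If $A\ne B$ lie outside an up-set $F$, then $W(F+A)$ and $W(F+B)$ are the spaces of strictly larger up-sets, and they intersect in $W(F+A+B)$. Therefore
\begin{equation}\label{eq:second}
a(F)\le w(F)-w(F+A)-w(F+B)+w(F+A+B).
\end{equation}
Likewise $a(F)\le w(F)-w(F+A)$, and always $a(F)\le w(F)\le d$.

A \emph{cube} of dimension $t\ge1$ is a collection of up-sets $\Gamma=\{F_0\cup X:X\subseteq\Phi\}$, where $\Phi$ consists of $t$ \emph{free} coalitions outside $F_0$. Let $w_j$ and $a_j$ be the averages of $w$ and $a$ over $|X|=j$. Put $\delta_j=w_j-w_{j+1}$ for $j<t$, and $\delta_t=0$. Averaging the inequalities above gives $a_j\le\delta_j-\delta_{j+1}$ for $j<t$, and $a_t\le w_t$. Summation by parts yields
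\begin{equation}\label{eq:cube}
a_t+\sum_{j<t}(j+1)a_j\le w_0,\qquad\text{and hence}\qquad\sum_{F\in\Gamma}a(F)\le b_t\,w_0 .
\end{equation}
Note that $b_t=O(2^tt^{-3/2})$.

\textbf{Step 2:} Three sources.
Let $w_0,\dots,w_3$ refer to the cube with $F_0=\{123\}$ and $\Phi=\cL_2$. The eight up-sets containing $\cL_2$ form a second cube, which contributes at most $\frac32w_3$ by~\eqref{eq:cube}. The only up-sets in neither cube are $F^i+\{i\}$, where $F^i=\{ij,ik,123\}$. Apply~\eqref{eq:second} to $F^i$ with $A=\{i\}$ and $B=\{j,k\}$, and the one-step bound to $F^i+\{i\}$ with the same $B$. Adding them gives $a(F^i)+a(F^i+\{i\})\le w(F^i)-w_3$. The up-sets outside the second cube thus contribute at most
\[
(w_0-2w_1+w_2)+3(w_1-2w_2+w_3)+3(w_2-w_3)=w_0+w_1-2w_2\le\tfrac32(w_0-w_2),
\]
using $2w_1\le w_0+w_2$. Since $w_3\le w_2$, the total is at most $\frac32d$. From now on $n\to\infty$.

\textbf{Step 3:} Up-sets outside $\cR$.
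Fix a parity, and group the up-sets by their members whose size has the other parity. Each group is a cube, possibly of dimension $0$. Its free coalitions are those $A\ne[n]$ of the chosen parity with all upper neighbors and no lower neighbor in $F$. Every minimal member of $F$ other than $[n]$ is free for its own parity.

The band of Fact~\ref{fact:JMP} has at most $4m$ coalitions, so it contains at most $2^{m/2}$ antichains of size below $m/20$. As $D_n\ge2^m$, all but $e^{-\Omega(n^2)}D_n$ up-sets lie in a parity cube of dimension at least $m/40$. The exceptions contribute $o(\rho_n)d$, since $a\le d$.

Let $\Gamma$ be a parity cube of dimension at least $m/40$ that is not contained in $\cR$, and let $k$ be central. There are three cases.
\begin{itemize}
\item If all free coalitions lie in $\cL_k$, then membership in $\cR_k$ is constant on $\Gamma$, so $\Gamma\cap\cR_k=\emptyset$.
\item If they have the parity of $k$ but do not all lie in $\cL_k$, then one lies outside $\cP_k$. So at most half of $\Gamma$ is in $\cR_k$.
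\item If they have the opposite parity, then the members of $\Gamma\cap\cR_k$ are determined by their defects, and there are $2^{o(m)}$ of them.
\end{itemize}
At most one central $k$ has each parity, so at least a third of $\Gamma$ lies outside $\cR$. By Lemma~\ref{lem:regular}, these cubes have total size $o(D_n)$. By~\eqref{eq:cube} they contribute $o(D_nm^{-3/2})d$. Hence
\begin{equation}\label{eq:irregular}
\sum_{F\notin\cR}a(F)=o(\rho_n)\,d .
\end{equation}

\textbf{Step 4:} One cube of $\cR_k$.
The members of $\cR_k$ with given defects $Y,Z$ form a cube $\Gamma$, with
\[
F_0=\{A:|A|>k+1\}\cup(\cL_{k+1}\setminus Y)\cup\partial Z\cup Z,\qquad\Phi=\cL_k\setminus(\partial Y\cup\partial Z).
\]
Here $\partial Y\cap\partial Z=\emptyset$ and $t=(1-o(1))m$. Let $\theta=\sum a_j$, summed over $|j-t/2|\le t^{2/3}$. Then $\theta=O(d/m)$ by~\eqref{eq:cube}. Stirling's formula and Hoeffding's inequality give
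\begin{equation}\label{eq:theta}
\sum_{F\in\Gamma}a(F)\le2^t\Big[(1+o(1))\sqrt{\frac2{\pi m}}\;\theta+2e^{-2t^{1/3}}d\Big].
\end{equation}

For a set $\Phi$, let $\Phi(x)$ be a random subset containing each element independently with probability $x$. Put $p=n^{-2}$, $\varphi(x)=\E\,w(F_0\cup\Phi(x))$, and $\tau=\varphi(\frac34)-\frac34\varphi'(\frac34)$. We have $-\varphi'(x)=\sum_{A\in\Phi}\E\,\Delta_A(F_0\cup\Phi(x))\ge0$, and by~\eqref{eq:second},
\[
\varphi''(x)\ge t\sum_{j\le t-2}a_j\,(t-1)\binom{t-2}jx^j(1-x)^{t-2-j}.
\]
The factor following $a_j$ is a beta density with mean $(j+1)/t$ and variance at most $1/t$. For the $j$ counted in $\theta$, it concentrates at $1/2$. Taylor's formula at $3/4$ therefore gives
\begin{equation}\label{eq:value}
\varphi(2p)=\varphi(\tfrac34)-(\tfrac34-2p)\varphi'(\tfrac34)+\int_{2p}^{3/4}(x-2p)\varphi''(x)\,dx\ \ge\ (1-o(1))\Big(\tau+\frac{m\theta}2\Big).
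\end{equation}
Similarly, for $B\in Y$, inequality~\eqref{eq:second} with $A\in\Phi$ shows that
\[
-\frac{d}{dx}\E\,\Delta_B(F_0\cup\Phi(x))\ge\sum_{j<t}a_j\,t\binom{t-1}jx^j(1-x)^{t-1-j}.
\]
These factors are again beta densities. Integrating over $[2p,1]$ gives
\begin{equation}\label{eq:slope}
\E\,\Delta_B(F_0\cup\Phi(2p))\ge(1-o(1))\,\theta\qquad(B\in Y).
\end{equation}

\textbf{Step 5:} Comparison with independent sampling.
Define
\[
\cX_l(x)=\{A:|A|>l\}\cup\cL_l(x)\cup\cL_{l-1}(p),\qquad\psi_l(x)=\E\,w(\cX_l(x)),
\]
with the two random sets independent. By Step~1, $\psi_l$ is nonincreasing and convex. So $\psi_l(x)-x\psi_l'(x)$ is nonincreasing and takes values in $[0,d]$. Let $u_l$ be its value at $x=1-p$.

Choose a cube of $\cR_k$ at random, with probability proportional to its size $2^t$, and put $\Theta_k=\E\,\theta$. We claim that
\begin{equation}\label{eq:telescope}
u_{k+1}\ge u_k+\tfrac32m\Theta_k-o(d).
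\end{equation}
We use the following standard coupling. Reveal a random set one element at a time. If each element is present with conditional probability at least (at most) a prescribed number, then the set can be coupled to contain (be contained in) an independent sample with those probabilities.

\emph{(a) Lower defects.}
Deleting a defect gives another cube of $\cR_k$, whose dimension is larger by at least $n/4$. Hence, given all other defects, a coalition lies in $Z$ with probability at most $2^{-n/4}\le p$. The same holds after conditioning on $A\in\Phi$ for a fixed $A\in\cL_k$, because deletion preserves that event.

In either case we can couple so that $Z\subseteq\cL_{k-1}(p)$, and take $\Phi(x)=\Phi\cap\cL_k(x)$ with $\cL_k(x)$ independent of the rest. Every member of $F_0\cup\Phi(x)$ then contains a member of $\cX_k(x)$. For $A\in\Phi$, this remains true when $A$ is removed from both families. Also $\Pr(A\in\Phi)=\E t/m=1-o(1)$ by symmetry. It follows that $\E\varphi(x)\ge\psi_k(x)$ and $-\E\varphi'(x)\ge-(1-o(1))\psi_k'(x)$. Taking $x=3/4\le1-p$, we obtain
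\begin{equation}\label{eq:a}
\E\,\tau\ge(1-o(1))\,u_k .
\end{equation}

\emph{(b) Upper defects.}
Given the cube, let $R=(\cL_k\setminus\partial Y)(2p)$. Then $F_0\cup R$ is distributed as $F_0\cup\Phi(2p)$. The triple $(Y,Z,R)$ has probability proportional to
\[
2^t(2p)^{|R|}(1-2p)^{m-|\partial Y|-|R|}.
\]
Deleting from $Y$ a defect with $j$ private neighbors multiplies this by $(2-4p)^j$. So, given everything else, a coalition lies in $Y$ with probability at most $\eta=(2/3)^{n/4}$.

Reveal $R$ first and then $Y$. Each $A\in\cL_k$ lies in $R$ with conditional probability at least $2p(1-n\eta)\ge p$. Each member of $\cL_{k+1}$ lies outside $Y$ with conditional probability at least $1-\eta\ge1-p$. We can therefore couple so that $\cX_{k+1}(1-p)\subseteq F_0\cup R$. With~\eqref{eq:value} and~\eqref{eq:a}, this gives
\begin{equation}\label{eq:b}
\psi_{k+1}(1-p)\ge\E\,\varphi(2p)\ge u_k+\tfrac12m\Theta_k-o(d).
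\end{equation}

\emph{(c) A marked upper defect.}
Fix $B\in\cL_{k+1}$, reweight the distribution in (b) by $\mathbf 1[B\in Y]/|Y|$, and write $\E_B$ for the new expectation. By symmetry, the normalizing constant is $\Pr(Y\ne\emptyset)/|\cL_{k+1}|$. The distribution of $R$ given the cube is unchanged. Deleting a defect other than $B$ only increases the new factor, so the coupling of (b) still applies to all coalitions that are not subsets of $B$.

With probability at least $1-np$, and independently of those coalitions, $\cX_{k+1}(1-p)$ contains no proper subset of $B$. Hence, by~\eqref{eq:slope},
\[
\E\,\Delta_B(\cX_{k+1}(1-p))\ge(1-np)\,\E_B\,\Delta_B(F_0\cup R)\ge(1-o(1))\,\E_B\,\theta .
\]
Now $\sum_B\E_B\theta=|\cL_{k+1}|\,\E[\theta\mid Y\ne\emptyset]$. We have $|\cL_{k+1}|=(1-o(1))m$ and $\theta=O(d/m)$, and $\Pr(Y=\emptyset)=o(1)$ by Lemma~\ref{lem:regular}. Summing over $B$ therefore gives
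\[
-\psi_{k+1}'(1-p)\ge m\Theta_k-o(d).
\]
Together with~\eqref{eq:b}, this proves~\eqref{eq:telescope}.

\textbf{Step 6:} Conclusion.
The central values of $k$ are consecutive, so~\eqref{eq:telescope} telescopes to $\frac32m\sum_k\Theta_k\le(1+o(1))d$. By~\eqref{eq:irregular}, \eqref{eq:theta}, and Lemma~\ref{lem:regular},
\[
\sum_Fa(F)\le(1+o(1))\frac{D_n}{\kappa_n}\sqrt{\frac2{\pi m}}\sum_k\Theta_k+o(\rho_n)d\le(1+o(1))\rho_nd.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:relations} and Proposition~\ref{prop:sub}}\label{app:relations}

Both proofs use the following form of Lagrange interpolation. Let $\xi_1,\dots,\xi_b\in\Fq$ be distinct, and let $j<b$. For $X\subseteq[b]$, let $P_X$ be the space of polynomials of degree at most $j$ that vanish at $\xi_i$ for all $i\in X$. For $G\subseteq[b]$ with $|G|=j$, put $f_G=\prod_{i\in G}(x-\xi_i)$. Then
\begin{equation}\label{eq:span}
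P_X=\operatorname{span}\{f_G:G\supseteq X\}.
\end{equation}
Indeed, both sides are zero if $|X|>j$. Otherwise, extend $X$ to a set $X'$ of size $j+1$; the polynomials $f_{X'\setminus\{i\}}$ for $i\in X'\setminus X$ form a basis of $P_X$.

\begin{proof}[Proof of Theorem~\ref{thm:relations}]
The construction is a truncated tensor power, in the spirit of a Reed--Muller code.

\textbf{Step 1:} The components.
Fix a large even $b$, and let $j=b/2$ and $K=\binom b{b/2}$. Let $E$ be the space with basis $e_G$, indexed by the $j$-subsets of $[b]$. Put $E_X=\operatorname{span}\{e_G:G\supseteq X\}$, and define $\pi:E\to P_\emptyset$ by $\pi(e_G)=f_G$. By~\eqref{eq:span}, $\pi(E_X)=P_X$.

Let $t=\lfloor m/b\rfloor$ and $s=\lfloor\varepsilon t/2\rfloor$. For each $s$-subset $J\subseteq[t]$, let $\Psi_J$ act on $E^{\otimes t}$ by the identity in the positions of $J$ and by $\pi$ in the others. Let $\Psi=(\Psi_J)_J$, and let $V$ be its image. Then $V$ is spanned by the $K^t$ vectors $v_{\mathbf G}=\Psi(e_{G_1}\otimes\dots\otimes e_{G_t})$, and $\dim V\le2^tK^sb^t$.

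Any $2^s$ of these vectors are independent. To see this, suppose that a nontrivial relation involves at most $2^s$ tuples $\mathbf G$. While more than one tuple remains, choose a position where they do not all agree, and keep those with the least frequent of the values occurring there. Each round at least halves their number, so at most $s$ positions single out one tuple. Extend these positions to a set $J$ of size $s$, and take the coefficient of that tuple's $\bigotimes_{i\in J}e_{G_i}$ in the $J$-component of the relation. It is a nonzero multiple of $\bigotimes_{i\notin J}f_{G_i}$, a contradiction.

\textbf{Step 2:} Intersections.
For $\mathbf X=(X_1,\dots,X_t)$, let $U_{\mathbf X}=\Psi(\bigotimes_iE_{X_i})$. This is the span of the $v_{\mathbf G}$ with $G_i\supseteq X_i$ for all $i$. We claim that $v\in V$ lies in $U_{\mathbf X}$ if and only if, for every $J$, its $J$-component lies in
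\begin{equation}\label{eq:ambient}
\bigotimes_{i\in J}E_{X_i}\otimes\bigotimes_{i\notin J}P_{X_i}.
\end{equation}
Necessity is clear. For sufficiency, choose in position $i$ a basis of $E$ containing bases of both $\ker\pi$ and $E_{X_i}$. The basis vectors outside $\ker\pi$ map to a basis of $P_\emptyset$, and those among them in $E_{X_i}$ map to a basis of $P_{X_i}$.

A product of basis vectors with more than $s$ factors in $\ker\pi$ is killed by $\Psi$. So $v=\Psi(y)$, where $y$ involves only the other products. Take a product occurring in $y$, and choose $J$ containing the positions of its kernel factors. The map $\Psi_J$ does not kill it, and sends the products it does not kill to distinct basis vectors. Its image thus occurs in the $J$-component of $v$. Since~\eqref{eq:ambient} is spanned by basis vectors, the $i$th factor of the product lies in $E_{X_i}$ for every $i$. This proves the claim.

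Intersections of the spaces~\eqref{eq:ambient} can be taken factor by factor. Hence $U_{\mathbf X}\cap U_{\mathbf X'}=U_{\mathbf X\cup\mathbf X'}$, with the union taken in each position.

\textbf{Step 3:} The systems.
Let $k=\lfloor n/2\rfloor$. Select $t$ disjoint blocks of $b$ coalitions in $\cL_k$, so that each $\mathbf X$ is a set of selected coalitions. Put $V_A=U_{\{A\}}$ for selected $A$, put $V_A=V$ for $|A|>k$, and put $V_A=0$ otherwise. Realize this family by Lemma~\ref{lem:realize}.

Let $F_{\mathbf G}$ consist of $\mathbf G$ and all coalitions of size above $k$. By Step~2, $W(F_{\mathbf G})$ is the line through $v_{\mathbf G}$, and $W(F)=0$ for every strictly larger $F$. For any other up-set $F$, the space $W(F)$ is spanned by the $v_{\mathbf G}$ with $F_{\mathbf G}\supsetneq F$. So $a(F)=1$ on the up-sets $F_{\mathbf G}$, and $a(F)=0$ elsewhere. Also $v_{\mathbf G}\in V_A$ exactly when $A\in F_{\mathbf G}$. By Lemma~\ref{lem:meet}, the system is resolved by the symbols $T(v_{\mathbf G})$.

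The second system is the product of uniform $\Fq$-valued shared secrets, one for each $F_{\mathbf G}$. It is resolved by these independent secrets. The ratio of the mutual informations is $K^t/\dim V$. Since $K\ge2^b/(b+1)$, its logarithm is at least
\[
t\big[(1-\varepsilon/2)(b-\log(b+1))-\log(2b)\big].
\]
This is at least $(1-\varepsilon)m$ when $b$ is large in terms of $\varepsilon$ and $n$ is large. Finally, $s\ge cm$ for $c=\varepsilon/(4b)$ and large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Take $b=n$, and choose $j<n$ with $\binom nj/(j+1)=b_n$. Let $S_1,\dots,S_n$ be independent and uniform on $\Fq$. Let $T$ consist of the values $\sum_if(\xi_i)S_i$ for $\deg f\le j$. Then $V_A=P_{[n]\setminus A}$, and the mutual information is $(j+1)\log q$.

In the subsystem on $B$, we have $W(F_\alpha)=P_{[n]\setminus C}$ with $C=\bigcap_{A\in\alpha}A$. By~\eqref{eq:span}, this space is zero if $|C|<n-j$ and a line if $|C|=n-j$. In general it is spanned by the lines $V_G$ with $G\subseteq C$ and $|G|=n-j$. The nonzero atoms are therefore exactly those at $\{G\}$ with $G\subseteq B$ and $|G|=n-j$, and each equals $\log q$. The product of uniform shared secrets for the antichains $\{G\}$ with $|G|=n-j$ has the same atoms in every subsystem. Its mutual information is $\binom nj\log q$.

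For the upper bound, the top atom of the subsystem on $B$ is $\dim(V_B/\sum_{A\subsetneq B}V_A)\log q$. Complements of these sums together span $V_{[n]}$, so the top atoms add up to at least $I(\bS;T)$. Along any chain of coalitions they add up to at most $I(\bS;T)$, and the coalitions can be partitioned into $m$ chains. Their total thus lies between $I(\bS;T)$ and $mI(\bS;T)$.
\end{proof}

\end{document}
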